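# Translations of sequence space and the gauge freedoms of equivariant sequence-function relationships

Claude

*Autonomous unpublished manuscript*

Linear models of sequence-function relationships often have gauge freedoms: their parameters can be moved in certain directions with no effect on any prediction. Posfai, McCandlish, and Kinney showed that, when such a model is equivariant under position-specific character permutations, the number of gauge freedoms is the total degree of its redundant irreducible representations. Here we give a shorter proof, valid for real and complex models, every finite alphabet, and every sequence length. We label the characters by integers modulo the alphabet size, so that sequences can be added. The resulting translations commute and therefore share an eigenvector, and this one vector shows that embeddings transforming under the same irreducible representation are proportional. No classification of representations, Schur's lemma, Frobenius reciprocity, or invariant inner product is needed. The translations also recover the list of irreducible embeddings. Finally, they prove a conjecture of the same authors: an allelic permutation model with no gauge freedoms is equivalent to one in which alleles never co-occur.

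## I. INTRODUCTION

The parameters of a fitted sequence-function model are commonly read as statements about biology. This reading is ambiguous when different parameter vectors make the same predictions. Posfai, McCandlish, and Kinney [1] explained this ambiguity for linear models that are equivariant under the group of position-specific character permutations (PSCP). Their main result is that an "embedding distillation" procedure reduces any such model to one without gauge freedoms, and that the gauge freedoms correspond exactly to the redundant irreducible representations it discards.

The crux is Theorem 1 of Ref. [1], which says that an irreducible representation supports at most one embedding up to scale. The original proof first classifies single-position embeddings by computing matrix entries. It then applies Schur's lemma, and reaches longer sequences by factoring the irreducible representations of a product group.

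Other proofs can be assembled from classical results. One can show that the functions on sequence space form a multiplicity-free representation, and then pass to embeddings using Frobenius reciprocity and Schur's lemma. Multiplicity-freeness follows from the decomposition used in the analysis of variance [2,3], or from Gelfand's lemma [4]. It also follows from the presence of a regular abelian subgroup, a device that goes back to Burnside and Schur [5,6]. Over the reals each route needs a further step, since Schur's lemma alone does not force the commuting matrices to be scalars.

The abelian-subgroup route is the closest to ours, and we take the idea from it. The subgroup we use is also the one underlying Fourier expansions of fitness landscapes and Potts models [7,8]. Our contribution is to apply it directly to the embeddings. One eigenvector then suffices, and there is no representation to decompose and no multiplicity to compute. The real case follows by negating sequences. Below we prove Theorems 1 and 2 of Ref. [1] and the resulting description of gauge freedoms, without assuming any result from that paper.

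## II. BACKGROUND

We first fix notation, which follows Ref. [1], and list the facts we use.

### A. Linear models and gauge freedoms

Let $\mathcal S$ be the set of sequences of length $L$ over an alphabet of $\alpha$ characters, and let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. An embedding is a map $\vec x:\mathcal S\to\mathbb F^M$, and its coordinates are called features. It defines the linear model $f(s;\vec\theta)=\vec\theta^{\top}\vec x(s)$. (Writing complex models with $\vec\theta^\dagger$ only conjugates the parameters.) The space of gauge freedoms is

$$
G=\{\vec g\in\mathbb F^M:\ \vec g^{\top}\vec x(s)=0\ \text{for all } s\in\mathcal S\},
$$

and $\gamma=\dim G$. The embedding is full rank if $G=0$. Two embeddings are equivalent if an invertible matrix carries one to the other.

### B. Equivariance

An element of $H_{\rm PSCP}$ permutes the characters at each position, with a separate permutation for each position. An embedding is equivariant, and transforms under the representation $R$, if

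$$
\vec x(hs)=R(h)\,\vec x(s)\quad\text{for all } h\in H_{\rm PSCP},\ s\in\mathcal S. \tag{1}
$$

Linear combinations of embeddings that transform under $R$ again transform under $R$.

A representation is irreducible if its only invariant subspaces are $0$ and $\mathbb F^M\neq0$. The same then holds for the transposed matrices $R(h)^\top$, as one sees by taking annihilators of subspaces. An embedding is irreducible if it transforms under an irreducible representation.

### C. Facts used

The proof of Theorem 1 uses one fact from linear algebra: *commuting complex matrices have a common eigenvector.* To see this, take a minimal nonzero subspace invariant under all the matrices. An eigenspace of any one of them within this subspace is again invariant, and so is the whole subspace.

To speak of redundant irreducible representations we also need Maschke's theorem [9]: *every finite-dimensional real or complex representation of a finite group is equivalent to a direct sum of irreducible ones.* It is not used for Theorems 1 and 2.

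## III. RESULTS

We start by introducing translations and using them to prove Theorem 1. We then derive embedding distillation and identify the gauge freedoms, which completes the proof of the main result in Sec. III D. The remaining subsections give further consequences.

### A. Translations of sequence space

Label the characters $0,1,\dots,\alpha-1$, and add sequences position by position modulo $\alpha$. For each $t\in\mathcal S$, the translation $s\mapsto s+t$ belongs to $H_{\rm PSCP}$. So does the negation $\nu:s\mapsto-s$.

Given a representation $R$, write $R(t)$ for the matrix of translation by $t$. These matrices commute, so there are a nonzero vector $\vec\theta\in\mathbb C^M$ and numbers $\lambda(t)$ with $\vec\theta^{\top}R(t)=\lambda(t)\vec\theta^{\top}$ for all $t$. Each sequence $s$ is the translate of the all-zero sequence $0$ by $s$. Hence *every* embedding $\vec z$ that transforms under $R$ satisfies

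$$
\vec\theta^{\top}\vec z(s)=\vec\theta^{\top}R(s)\,\vec z(0)=\lambda(s)\,\vec\theta^{\top}\vec z(0). \tag{2}
$$

Thus, at the parameter vector $\vec\theta$, all these embeddings make the same predictions up to scale.

### B. Proportionality of irreducible embeddings

For an irreducible representation, the predictions at one nonzero parameter vector determine the embedding. This is Claim 3.3 in the supplement of Ref. [1], and its proof is immediate.

**Lemma 1.** *If $\vec z$ is an irreducible embedding and $\vec\phi^{\top}\vec z=0$ on $\mathcal S$ for some nonzero $\vec\phi\in\mathbb C^M$, then $\vec z=0$.*

*Proof.* The span of the vectors $\vec z(s)$ is invariant by Eq. (1). It is annihilated by $\vec\phi$, so it cannot contain all the standard basis vectors. It is therefore $0$. $\square$

**Theorem 1.** *Let $\vec x$ and $\vec y$ be nonzero embeddings that transform under the same irreducible representation $R$ of $H_{\rm PSCP}$ over $\mathbb F$. Then $\vec y=c\,\vec x$ for some $c\in\mathbb F$.*

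*Proof.* Take $\vec\theta$ as in Eq. (2). Lemma 1 shows that $\vec\theta^{\top}\vec x(0)\ne0$, so we may scale $\vec\theta$ to make this number $1$. Put $c=\vec\theta^{\top}\vec y(0)$. By Eq. (2),

$$
\vec\theta^{\top}(\vec y-c\,\vec x)=c\lambda-c\lambda=0.
$$

Lemma 1 now gives $\vec y=c\,\vec x$, provided $c\in\mathbb F$. This settles the complex case.

For $\mathbb F=\mathbb R$ we check that $c$ is real. Since $\lambda(s+t)=\lambda(s)\lambda(t)$ and $\lambda(0)=1$, the values of $\lambda$ are roots of unity and $\lambda(-s)=\lambda(s)^*$, where $*$ denotes complex conjugation. Therefore

$$
\vec\theta^{\top}R(\nu)\,\vec x(s)=\lambda(-s)=\lambda(s)^*=\vec\theta^{\dagger}\vec x(s)\quad\text{for all } s,
$$

and Lemma 1 gives $\vec\theta^{\top}R(\nu)=\vec\theta^{\dagger}$. Applying both sides to the real vector $\vec y(0)$, which $R(\nu)$ fixes, gives $c=c^*$. $\square$

As an illustration, take $L=1$ and $\alpha=3$. The simplex embedding sends the three characters to $(1,0)^\top$, $(0,1)^\top$, and $(-1,-1)^\top$. With $\omega=e^{2\pi i/3}$, the vector $\vec\theta=(1,\omega)^\top$ is a common eigenvector, and its predictions are $\lambda(s)=\omega^s$.

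### C. Distillation of equivariant embeddings

Distillation now proceeds as in Ref. [1]. Let $\vec x$ be any equivariant embedding, transforming under $R$. By Maschke's theorem there is a basis in which

$$
R=\bigoplus_{k=1}^K Q_kR_k,\qquad \vec x=\bigoplus_{k=1}^K\bigoplus_{q=1}^{Q_k}\vec x_{kq}. \tag{3}
$$

Here the $R_k$ are pairwise inequivalent irreducible representations, $Q_k$ is the number of copies of $R_k$, and $\vec x_{kq}$ transforms under $R_k$.

Let $\mathcal K$ be the set of $k$ for which some $\vec x_{kq}$ is nonzero. For each $k\in\mathcal K$, number the copies so that $\vec x_k:=\vec x_{k1}\neq0$. Theorem 1 gives $\vec x_{kq}=c_{kq}\vec x_k$, with $c_{kq}=0$ for zero blocks.

For every $q\ge2$, subtract $c_{kq}$ times block $(k,1)$ from block $(k,q)$. This invertible operation sets block $(k,q)$ of the embedding to zero. It leaves $R$ unchanged, because the two blocks carry the same matrices $R_k(h)$. Finally, move the nonzero blocks to the top. The combined change of basis $T_{\rm dist}$ has entries in $\mathbb F$ and satisfies

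$$
T_{\rm dist}\,\vec x=\vec x^{\,\rm dist}\oplus\vec 0,\qquad
T_{\rm dist}\,R\,T_{\rm dist}^{-1}=R^{\rm dist}\oplus R^{\rm redun}. \tag{4}
$$

Here $\vec x^{\,\rm dist}=\bigoplus_{k\in\mathcal K}\vec x_k$ and $R^{\rm dist}=\bigoplus_{k\in\mathcal K}R_k$. The redundant representation $R^{\rm redun}$ collects all the other irreducible summands of $R$.

### D. Identification of gauge freedoms

It remains to show that $\vec x^{\,\rm dist}$ is full rank. We use the textbook device of taking a shortest linear relation.

**Theorem 2.** *For $k=1,\dots,K$, let $\vec x_k$ be a nonzero embedding that transforms under an irreducible representation $R_k$ of $H_{\rm PSCP}$ over $\mathbb F$. Then $\bigoplus_k\vec x_k$ is full rank if and only if the $R_k$ are pairwise inequivalent.*

*Proof.* Suppose the sum is not full rank. Discard summands until its gauge space $G$ is nonzero but every smaller sum is full rank. By Lemma 1 at least two summands remain, say $\vec x_1$ and $\vec x_2$. By Eq. (1), $G$ is invariant under the matrices $\bigoplus_kR_k(h)^\top$.

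Let $\pi_k$ send a vector in $G$ to its $k$th block. This map is injective by minimality. Its image is nonzero and invariant under the matrices $R_k(h)^\top$, so it is also surjective. Thus $A=\pi_2\pi_1^{-1}$ is invertible and $AR_1(h)^\top=R_2(h)^\top A$ for all $h$. Transposing shows that $R_1$ and $R_2$ are equivalent.

Conversely, suppose $AR_jA^{-1}=R_k$ with $j\ne k$. Then $A\vec x_j$ transforms under $R_k$, so $A\vec x_j=c\,\vec x_k$ by Theorem 1. Any row of this equation is a nontrivial linear relation among the features. $\square$

We can now state the main result of Ref. [1], namely its Eqs. (24)–(28), together with the extension to zero blocks in Sec. 5.2 of its supplement.

**Theorem 3.** *Let $\vec x$ be any real or complex embedding that is equivariant under $H_{\rm PSCP}$. There is an invertible matrix $T_{\rm dist}$ over the same field that satisfies Eq. (4), with $\vec x^{\,\rm dist}$ full rank. The gauge freedoms are the vectors $T_{\rm dist}^\top(\vec0\oplus\vec v)$ with $\vec v\in\mathbb F^{\deg R^{\rm redun}}$, and*

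$$
\gamma=\deg R^{\rm redun}=\sum_{k\in\mathcal K}(Q_k-1)\deg R_k+\sum_{k\notin\mathcal K}Q_k\deg R_k. \tag{5}
$$

*Proof.* The matrix was constructed in Sec. III C, and $\vec x^{\,\rm dist}$ is full rank by Theorem 2. Write an arbitrary parameter vector as $\vec g=T_{\rm dist}^\top(\vec u\oplus\vec v)$, split as in Eq. (4). Then $\vec g^{\top}\vec x=\vec u^{\top}\vec x^{\,\rm dist}$, which vanishes on $\mathcal S$ exactly when $\vec u=0$. $\square$

### E. Identification of all irreducible embeddings

Evaluating Eq. (5) for a particular model requires knowing the irreducible embeddings. The original proof of Theorem 1 depends on their classification. In our approach the classification can be done afterward.

Let $x_l^c$ be the indicator function of $s_l=c$. The one-hot embedding $\vec x_l^{\,\rm ohe}$ has features $x_l^c$. The simplex embedding $\vec x_l^{\,\rm sim}$ has features $x_l^c-x_l^{\alpha-1}$ for $0\le c\le\alpha-2$. For a set $B$ of positions, put $\vec x_B=\bigotimes_{l\in B}\vec x_l^{\,\rm sim}$, with $\vec x_\emptyset=[1]$. The following result, Eq. (32) of Ref. [1], is proved in Supplemental Material (SM) Sec. 1 below.

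**Theorem 4.** *Let $\alpha\ge2$. Over either field, the $2^L$ embeddings $\vec x_B$ transform under pairwise inequivalent irreducible representations of $H_{\rm PSCP}$. Every nonzero irreducible embedding is equivalent to one of them.*

### F. Other symmetry groups

Sections III A–D use only that the group contains the translations and, in the real case, the negation. Theorems 1–3 therefore hold for every group of permutations of $\mathcal S$ with this property. This includes the full symmetry group of the Hamming graph, which receives a separate argument in Ref. [1].

Over the reals, translations alone are not enough. For $L=1$ and $\alpha=3$, consider the embedding $(\cos(2\pi s/3),\,\sin(2\pi s/3))^\top$ and its rotation by a right angle. Both transform under the same real irreducible representation of the translation group, but they are not proportional.

### G. Gauge freedoms and parameter interpretability

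Following Ref. [1], an allele is a subset $a\subseteq\mathcal S$, and $x_a$ is its indicator function. An allelic permutation model has features $(x_a)_{a\in\Omega}$, where $\Omega$ is a nonempty set of alleles closed under $H_{\rm PSCP}$. Two alleles co-occur if some sequence lies in both.

Section 9 of the supplement of Ref. [1] conjectures that every such model either has gauge freedoms or is equivalent to a model without co-occurring alleles. Translations prove this as well (SM Sec. 2).

**Theorem 5.** *If an allelic permutation model has no gauge freedoms, its embedding is equivalent to that of an allelic permutation model whose alleles partition $\mathcal S$. If also $\alpha\ge3$, it is equivalent to $\bigotimes_{l\in A}\vec x_l^{\,\rm ohe}$ for a single, possibly empty, set $A$ of positions.*

The second statement needs $\alpha\geq3$. For binary sequences, the two alleles $\{s:s_1=s_2\}$ and $\{s:s_1\neq s_2\}$ give a counterexample.

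## IV. DISCUSSION

We have shown that the correspondence between gauge freedoms and redundant irreducible representations follows from a simple property of sequence space: commuting symmetries can carry one sequence to every other. A common eigenvector of these symmetries gives a parameter vector whose predictions are fixed by the prediction on a single sequence. Irreducibility then extends this to the whole embedding.

Theorems 1–4 and the distillation procedure are due to Posfai et al. [1], and Theorem 4 is the embedding form of the classical decomposition in Refs. [2,3]. The use of a regular abelian subgroup is also classical [5,6]. What is offered here is the direct proof over both fields, together with Theorem 5, for which we know of no earlier proof.

The arithmetic labeling of the alphabet is arbitrary and has no biological meaning. It enters only the proofs. Like the original results, ours are limited to linear models defined on all of sequence space.

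## SUPPLEMENTAL MATERIAL

Nothing in this supplement is needed for Theorems 1–3. A space of functions on $\mathcal S$ is called invariant if it is closed under $f\mapsto f\circ h$ for all $h\in H_{\rm PSCP}$.

### 1. Irreducible embeddings (Theorem 4)

Let $W_B$ be the $\mathbb F$-span of the features of $\vec x_B$. The features of $\vec x_l^{\,\rm sim}$ are a basis for the functions of $s_l$ that sum to zero, so $W_B$ is invariant. Adding the constant function gives a basis for all functions of $s_l$. Taking products, the features of all the $\vec x_B$ together form a basis for the functions on $\mathcal S$. Hence each $\vec x_B$ is full rank and equivariant, and the spaces $W_B$ are nonzero and linearly independent.

**Claim 1.1.** *Every nonzero invariant space $W$ contains some $W_B$.*

*Proof.* The complex span of $W$ contains a common eigenfunction $f$ of the translations. Then $f(s)=\lambda(s)f(0)$ with $\lambda$ multiplicative, so after scaling $f(s)=\prod_l\omega_l^{s_l}$ for some $\alpha$th roots of unity $\omega_l$. Let $B=\{l:\omega_l\ne1\}$, and let $\tau_l$ exchange the characters $0$ and $1$ at position $l$.

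The operation $f\mapsto f-f\circ\tau_l$ replaces the factor $\omega_l^{s_l}$ by $(1-\omega_l)(x_l^0-x_l^1)$. Applying it for every $l\in B$ shows that $\prod_{l\in B}(x_l^0-x_l^1)$ lies in the complex span of $W$. This function is real, so it lies in $W$. Permuting characters turns it into any desired feature of $\vec x_B$. $\square$

*Proof of Theorem 4.* By Claim 1.1 and independence, the minimal nonzero invariant spaces are exactly the $W_B$.

For a full-rank embedding $\vec z$ transforming under $R$, the map $\vec\theta\mapsto\vec\theta^\top\vec z$ identifies parameter space with the span of the features. It identifies $R(h)^\top$ with $f\mapsto f\circ h$. So $R$ is irreducible exactly when this span is minimal, and in particular each $\vec x_B$ is irreducible.

Any nonzero irreducible embedding is full rank by Lemma 1. Its features are therefore a basis of some $W_B$, which makes it equivalent to $\vec x_B$. Finally, if $\vec x_B$ and $\vec x_{B'}$ transform under equivalent representations, Theorem 1 gives $W_B=W_{B'}$, and so $B=B'$. $\square$

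### 2. Allelic permutation models (Theorem 5)

*Proof of Theorem 5.* The features $x_a$ are linearly independent by assumption. Summing them over one orbit of the translations on $\Omega$ gives a translation-invariant function, which is constant. Two orbits would give two constant functions, and hence a linear relation among the features. So $\Omega$ is a single orbit.

Because translations commute, all alleles in $\Omega$ have the same stabilizer $N\subseteq\mathcal S$, and $|\Omega|=|\mathcal S|/|N|$. Each $x_a$ lies in the space $W$ of functions that are constant on the cosets of $N$. This space also has dimension $|\mathcal S|/|N|$, so the $x_a$ are a basis for it. The indicator functions of the cosets are another basis, and therefore form an equivalent embedding.

The space $W$ is invariant, being spanned by the $x_a$. Two sequences lie in the same coset exactly when all functions in $W$ agree on them. Hence $H_{\rm PSCP}$ permutes the cosets, which proves the first statement.

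Now let $\alpha\ge3$. The coset $N$ contains $0$, so it is preserved by every $h$ that fixes $0$. Suppose $t\in N$ and $t_l\ne0$. Choose $h$ acting only at position $l$, fixing the character $0$ and moving $t_l$. Then $ht-t$ is a nonzero element of $N$ supported at position $l$. Applying further permutations of the nonzero characters at $l$ shows that $N$ contains every sequence supported there.

It follows that $N=\{t:t_l=0\text{ for all }l\in A\}$, where $A$ is the set of positions at which every element of $N$ vanishes. The indicator functions of its cosets are the features of $\bigotimes_{l\in A}\vec x_l^{\,\rm ohe}$. $\square$
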